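# Proving a Sharp Law Between the Order of Interactions and Adversarial Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial perturbations are believed to transfer better when they rely on simple interactions between pixels. This paper determines the size of that advantage as an exponent of the input dimension $n$. Let the inputs of a class be uniform on $[0,1]^n$, and let the source network be a Lipschitz function of translation-invariant features whose interactions involve at most $k$ pixels. We construct a polynomial-time attack that sees only the source, has $\ell_p$ budget
$$O\big(n^{-\min\{1/k,\ 1/2-1/p\}}\big),$$
and returns a sample whose law is close in total variation to that of a natural error of the source. The attack therefore fools every target, of any architecture, at the rate at which the target shares these errors. Both the rate and the exponent are optimal, for all $k\ge1$ and $2\le p\le\infty$. With no bound on the order, the optimal $\ell_\infty$ budget is $\Theta(1/\log n)$. The lower bounds hold for networks that have white-box perturbations of size $(\log n)/n$, so they measure the cost of transfer itself. Finally, for an arbitrary invariant source, the interactions of order at most $k$ that it shares with a target can be exploited within the order-$k$ budget.

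## 1 Introduction

A perturbation computed on one deep neural network (DNN) often fools another [3, 4]. This transferability is the basis of many black-box attacks, which usually allow each pixel to change only slightly. Wang et al. [2] and Zhang et al. [1] proposed that it is governed by game-theoretic interactions between perturbation units. They reported that smaller interactions go with better transfer, and [1] adds that low-order interactions transfer better than high-order ones.

The theorems of [1] compare the interactions produced by different attacks under a quadratic approximation of the loss. The step from interactions to success on a target is informal there, and the authors point out that nothing is known in advance about how the target differs from the source. As Table 1 shows, the general theory of adversarial examples does not supply this step. Its $\ell_\infty$ bounds on the cube do not even decrease with the dimension, a difficulty raised explicitly by Shafahi et al. [5].

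**Table 1: Guarantees in dimension $n$, with error rates and tolerances held fixed.**

| Paper | Models | Budget | Guarantee |
|---|---|---|---|
| Goodfellow et al. [4] | Linear, with spread-out weights | $O(n^{-1/2})$ in $\ell_\infty$ | White-box attack |
| Shafahi et al. [5] | Arbitrary | $O(1)$ in $\ell_p$, $p\ge2$ | A white-box perturbation exists |
| Fawzi et al. [6] | Two models that nearly agree | $O(1)$ in $\ell_2$ | A common perturbation exists |
| Beigi et al. [7] | Arbitrary | $O(1)$ in $\ell_2$ | Efficient transport to a given set |
| Theorems 1 and 3 | Invariant source of order $k\ge2$, arbitrary target | $\Theta(n^{-1/k})$ in $\ell_\infty$ | Efficient transfer at the optimal rate |
| Theorems 2 and 3 | Any invariant source, arbitrary target | $\Theta(1/\log n)$ in $\ell_\infty$ | Efficient transfer at the optimal rate |

We ask three things of a theory that explains transfer by interactions.

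*Requirement 1:* It should give the probability of fooling the target, without assumptions on the target's architecture, smoothness or gradients.

*Requirement 2:* It should say how much each order of interaction costs, with matching upper and lower bounds.

*Requirement 3:* It should yield an attack that can be computed from the source alone.

**Using interactions to transport the data.** Our attack moves clean inputs so that the perturbed inputs are distributed like the natural errors of the source. A target must then behave on them as it does on those errors. The question becomes how far the pixels have to move, and we show that the order of interactions decides this. There are four results.

**1. Proving the law for each order.** For a source of order $k$, the budget is $O(n^{-\min\{1/k,\,1/2-1/p\}})$. Thus, for $k\ge3$, the source is as easy to attack as a linear model in every $\ell_p$ norm up to the Sobolev exponent $p=2k/(k-2)$. Invariance can be replaced by a bound on the largest Shapley effect of a pixel.

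**2. Removing the bound on the order.** Every invariant source, of any depth and with any weights, admits a transferable attack with $\ell_\infty$ budget $O(1/\log n)$.

**3. Separating transfer from white-box vulnerability.** Both budgets are necessary for explicit convolutional ReLU networks. These networks agree on almost all clean inputs, and each can be fooled on its own with budget $(\log n)/n$.

**4. Turning shared interactions into attacking utility.** For an arbitrary invariant source and an arbitrary target, the gain of an order-$k$ attack is, to first order, the inner product of their interactions of order at most $k$.

**Contributions.**

- We prove a sharp, worst-case form of the negative relation between interactions and transferability proposed in [1, 2], with interactions measured by their order.
- We prove the underlying transport inequality for bounded Lipschitz functions of low-order features. The features may be arbitrary square-integrable functions of their pixels, and the transport is computable.

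## 2 Related work

**Adversarial transferability.** Sufficient conditions for transfer have been given in terms of the data distribution and the alignment of gradients [10, 11]. Frei et al. [12] obtained transferable perturbations for two-layer networks trained on clustered data. For random convolutional networks, Daniely and Mehalel [13] proved that small white-box perturbations exist.

Concentration of measure gives adversarial examples for arbitrary classifiers [5, 6, 8, 9]. From this line we take the idea of moving inputs into the error set. The closest results to ours are those of Fawzi et al. [6], whose common perturbation may depend on both models, and of Beigi et al. [7], who made Talagrand's Euclidean transport inequality algorithmic. These correspond to $p=2$, where our exponent is zero and the order plays no role. Our transfer rate is the overlap between the clean errors of two models, which Mania et al. [14] found to be large for ImageNet classifiers.

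**Interaction.** Interaction indices were axiomatized by Grabisch and Roubens [16]. Following [1, 2], a reduction of interactions is still used as evidence that an attack will transfer [15]. Bounded interaction order also appears as an assumption in the theory of sparse interactions [19]. We use the Hoeffding–Efron–Stein decomposition [17] and Owen's Shapley effects [18].

**Influences.** Symmetry gives logarithmic gains in isoperimetry [20, 21, 22], and small influences imply noise sensitivity [23]. Keller, Mossel and Sen [24] developed geometric versions of both facts. Theorem 2 is a constructive transport form of the first fact, and it uses the binary-digit method of [21].

The proof of Theorem 1 borrows three ideas: conditional energies similar to the generalized influences of [26], the entropy proof of the Loomis–Whitney inequality [27], and randomization by signs [28]. The lower bounds adapt the tribes function [25].

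## 3 The relationship between transfer budgets and the order of interactions

**Inputs, attacks and targets.** Let $n\ge2$ and $\Omega=\{1,\dots,n\}$. The inputs of one class follow the uniform law $\mu$ on $[0,1]^n$. For example, these may be rescaled coordinates of an image with independent uniform noise. The true label is constant on the cube. Section 4 treats other distributions.

An *attack with $\ell_p$ budget $\epsilon$* is a randomized map $x\mapsto x'$ of the cube to itself that always satisfies $\|x'-x\|_p\le\epsilon$. We write $\nu$ for the law of $x'$ when $x\sim\mu$. A target is described by its error set $A$, which may be any Borel set. The attack fools it with probability $\nu(A)$.

**Natural errors of the source.** The source is described by a Borel function $\Phi:[0,1]^n\to[0,1]$. Typical choices are the indicator of its error set, or a ramp function of its margin that vanishes on correctly classified inputs. Put
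$$Z=\mathbb E\Phi,\qquad \mu_\Phi(dx)=\Phi(x)\,\mu(dx)/Z .$$
We call $\mu_\Phi(A)$ the *error overlap* of the target with the source. For the indicator, it is the clean probability that the target errs given that the source errs.

Throughout, $C$ denotes an absolute constant. Running times count real arithmetic operations, uniform random samples and evaluations of the source.

### 3.1 Interactions

Let $E_j$ average over the pixel $x_j$, let $D_j=\mathrm{Id}-E_j$, and let $P_Uf=\mathbb E[f\mid x_U]$. A square-integrable function, scalar or vector-valued, has the orthogonal decomposition
$$f=\sum_{S\subseteq\Omega}f_S,\qquad f_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}P_Uf=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,f .$$
We say that $f$ has *order at most $k$* if $f_S=0$ for $|S|>k$. Equivalently, $f$ is a sum of functions of at most $k$ pixels each.

**Relation to the attacking utility.** The game of [1] assigns the utility $f(x+\delta^{(S)})-f(x)$ to a set $S$ of perturbation units, where $\delta^{(S)}$ keeps only the entries of $\delta$ in $S$. For $\delta=x'-x$ and $S\neq\emptyset$, the Harsanyi dividend of $S$, averaged over $x\sim\mu$, is exactly $f_S(x')$. The multi-order interaction $I^{(s)}_{ab}$ of [1] involves only dividends of size at most $s+2$.

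The *Shapley effect* of a pixel is its Shapley value in the game $U\mapsto\operatorname{Var}(P_Uf)$:
$$\mathrm{Sh}_j(f)=\sum_{S\ni j}\frac{\|f_S\|_2^2}{|S|},\qquad \sum_j\mathrm{Sh}_j(f)=\operatorname{Var}f:=\mathbb E|f-\mathbb Ef|^2 .$$

**Definition 1.** Let $k\ge1$, $\Lambda\ge1$ and $1/n\le\kappa\le1$. We call $\Phi$ a *$(k,\Lambda,\kappa)$-source* if $\Phi=\varphi\circ F$, where $F$ takes values in a Euclidean space and has order at most $k$, the map $\varphi$ into $[0,1]$ is 1-Lipschitz, and
$$\operatorname{Var}F\le\Lambda^2,\qquad \max_j\mathrm{Sh}_j(F)\le\kappa\Lambda^2 .$$

A function is *invariant* if it is unchanged by some transitive group of pixel permutations, such as the cyclic translations. For invariant $F$ we can take $\kappa=1/n$.

One example is a convolutional network with stride one, circular padding, receptive fields of $k$ pixels and global pooling, followed by any Lipschitz head. The Lipschitz constant of the head is absorbed into $F$, and hence into $\Lambda$. Definition 1 also allows interactions between distant pixels, and $\Phi$ itself may have interactions of every order.

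### 3.2 Bounded order vs. unbounded order

**Theorem 1.** (**The transfer budget at order $k$,** proof in Section 5 and Appendices A, B and D.) *Let $\Phi$ be a $(k,\Lambda,\kappa)$-source with $Z\ge\zeta>0$. Let $0<\tau<1$ and $2\le p\le\infty$, and put*
$$\beta=\min\Big\{\frac1k,\ \frac12-\frac1p\Big\},\qquad K=\Big\lceil\frac{16k\Lambda^2}{(\tau\zeta)^2}\Big\rceil .$$
*There is an attack with $\ell_p$ budget $e^{CK}\kappa^\beta$ such that*
$$|\nu(A)-\mu_\Phi(A)|\le\tau\qquad\text{for every target }A. \tag{1}$$
*It accesses only $\Phi$ and runs in time $n^{CK}$.*

If $\Phi$ vanishes on correctly classified inputs, the attack fools the source with probability at least $1-\tau$. By (1), it simultaneously fools every target with probability within $\tau$ of the error overlap. For invariant features, the $\ell_\infty$ budgets at orders $1,2,3,4,\dots$ scale as
$$n^{-1/2},\quad n^{-1/2},\quad n^{-1/3},\quad n^{-1/4},\quad\dots$$

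**Theorem 2.** (**The transfer budget at unbounded order,** proof in Section 5 and Appendices C and D.) *Let $\Phi:[0,1]^n\to[0,1]$ be any invariant Borel function with $Z\ge\zeta>0$, and let $0<\tau<1$. There is an attack with $\ell_\infty$ budget*
$$\frac{C}{(\tau\zeta)^3\log n}$$
*that satisfies (1). It accesses only $\Phi$ and runs in time polynomial in $n$ and $1/(\tau\zeta)$.*

Some condition such as invariance or small Shapley effects is needed. If the error set is $\{x_1<1/4\}$, a budget of $\epsilon$ raises the error by at most $\epsilon$ in every dimension.

### 3.3 Understanding why high-order interactions obstruct transfer

**Theorem 3.** (**The budgets are necessary for transfer,** proof in Appendix E.) *Fix $k\ge1$, $2\le p\le\infty$ and $0<a\le1/4$, and let $\beta$ be as in Theorem 1. There are $c,\zeta>0$ such that, for all large $n$, there are translation-invariant ReLU networks $F_u$, $u\in[0,1]$, with error sets $A_u=\{F_u>0\}$ and the following properties.*

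1. *Each $\Phi_u=\min\{1,(F_u)_+\}$ is a $(k,2,1/n)$-source with $\mathbb E\Phi_u\ge\zeta$.*
2. *Any two of the networks have identical outputs with $\mu$-probability at least $1-4n^{-3}$.*
3. *Each network is fooled with probability at least $1-1/n$ by a white-box attack with budget $(\log n)/n$.*
4. *Every attack with $\ell_p$ budget $cn^{-\beta}$ has $\nu(A_u)\le2a$ for some $u$.*

*There is also a family of order $O(\log n)$ with $\mu(A_u)\ge a/8$ that satisfies properties 2 and 3, and satisfies property 4 for the $\ell_\infty$ budget $c/\log n$.*

Take $F_0$ as the source. By Theorem 1 and property 2, an attack with budget $O(n^{-\beta})$ fools every $F_u$ with probability at least $1-\tau-o(1)$. With budget $cn^{-\beta}$, no attack can guarantee more than $2a$, whatever its running time. The white-box budget in property 3 does not depend on $k$, whereas the $\ell_\infty$ transfer budget grows with each order beyond two.

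**Proposition 1.** (**The transfer rate is optimal,** proof in Appendix E.) *For every source with $Z>0$, every attack of any budget, and every $0<\rho<1$, some target has error overlap $\rho$ and is fooled with probability at most $\rho$.*

## 4 Extending the law to arbitrary networks and other data

**Attacking only the low-order interactions.** A given DNN need not have bounded order. We can still discard its high-order interactions and attack what remains.

**Corollary 1.** (**Shared interactions give attacking utility,** proof in Appendix F.) *Let $f:[0,1]^n\to[0,1]$ be any invariant Borel loss of the source, let $k\ge2$, and let $0<t\le1$. There is an attack, computed from $f$ alone, with $\ell_\infty$ budget $e^{Ck/t^4}n^{-1/k}$, such that every Borel target loss $g:[0,1]^n\to[0,1]$ satisfies*
$$\Big|\,\mathbb Eg(x')-\mathbb Eg(x)-t\sum_{1\le|S|\le k}\langle f_S,g_S\rangle\Big|\le t^2 .$$

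If the sum is at least $s>0$, the choice $t=s/2$ raises the target's loss by at least $s^2/4$. The exponent $1/k$ is optimal here as well.

**Other input distributions.** Suppose that $x=\Psi(z)$ with $z\sim\mu$, where $\|\Psi(z)-\Psi(z')\|\le L\|z-z'\|_p$ for some norm on the inputs. Given $x$, draw $z$ from its conditional law, attack the source $\Phi\circ\Psi$, and return $\Psi(z')$. Total variation cannot increase under $\Psi$. Hence Theorems 1 and 2 hold with the budget multiplied by $L$, provided that $\Phi\circ\Psi$ satisfies their hypotheses. The attack is efficient when $\Psi$ and the conditional sampling are.

For independent pixels with densities at least $1/L$ on their supporting intervals, $\Psi$ is the coordinatewise quantile map. It preserves both the order and the Shapley effects. For dependent pixels that each use at most $r$ latent coordinates, a feature map of order $k$ has order at most $kr$ in $z$.

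## 5 Flux attack for attaining the optimal budget

**Flux decomposition.** We split the required change of density into changes along single pixels. A *flux decomposition* of $\Phi$ is an identity
$$\Phi-Z=\sum_{j\in\Omega}G_j+R,\qquad E_jG_j=0,$$
with bounded Borel functions $G_j$. Its flux and its cost are
$$v_j(x)=\int_0^{x_j}G_j(x_1,\dots,x_{j-1},u,x_{j+1},\dots,x_n)\,du,\qquad \mathrm{cost}_p=\Big(\sum_j\mathbb E|v_j|^p\Big)^{1/p}.$$
For $p=\infty$, the cost is $\max_j\sup|v_j|$.

**Choosing the pixel that carries an interaction.** An interaction $\Phi_S$ has mean zero along each pixel of $S$, so any of these pixels could carry it. The costs of the choices can be very different.

Assume the hypotheses of Theorem 1, and suppose for now that $\beta=1/2-1/p\le1/k$. Put
$$\mathcal S=\{S:1\le|S|\le K\},\qquad Q_j=\sum_{S\in\mathcal S,\ S\ni j}\Phi_S^2,\qquad V_j=E_jQ_j+\frac1n .$$
Thus $Q_j(x)$ is the energy of the interactions through pixel $j$, and $V_j$ is essentially its average when that pixel is redrawn. With $M=200^K$ and $\epsilon_0=M^6\kappa^\beta$, call $j$ *thin at $x$* if
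$$V_j(x)\le\epsilon_0\,Q_j(x)^{1-\beta}. \tag{2}$$
For a linear model, $Q_j$ and $V_j$ are both of order $1/n$. For a detector of a rare $k$-pixel pattern, at an input where it fires, $Q_j$ is of order one and $V_j$ is of order $n^{-1/k}$. Condition (2) covers both cases. The main step of the paper shows that, for every source, almost all interaction energy passes through a thin pixel.

**Lemma 1.** (**Almost every interaction contains a thin pixel,** proof in Appendix A.)
$$\sum_{S\in\mathcal S}\mathbb E\big[\Phi_S(x)^2\,\mathbf 1\{\text{no }j\in S\text{ is thin at }x\}\big]\le4^{-K}.$$

**Lemma 2.** (**Thin pixels give a cheap flux,** proof in Appendix B.) *Under the same assumptions, $\Phi$ has a flux decomposition with $\|R\|_2\le\tau\zeta$ and $\mathrm{cost}_p\le e^{CK}\kappa^\beta$. The $G_j$ are bounded by $n^{CK}$, and each value $G_j(x)$ can be estimated with mean absolute error $\gamma\in(0,1)$ in time $n^{CK}\gamma^{-C}$.*

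**Lemma 3.** (**A flux for every invariant source,** proof in Appendix C.) *Under the assumptions of Theorem 2, $\Phi$ has a flux decomposition with $\|R\|_2\le\tau\zeta$ and $\mathrm{cost}_\infty\le C/(\tau\zeta\log n)$. The bound on the $G_j$, and the time to estimate $G_j(x)$ with mean absolute error $\gamma$, are polynomial in $n/(\tau\zeta)$ and in $n/(\tau\zeta\gamma)$, respectively.*

**Moving the input.** The attack follows the densities $1-s+s\Phi/Z$ as $s$ increases, as in Moser's construction [29]. Each step chooses a random pixel $j$ and moves it so as to add a small multiple of $G_j$ to the density. The step is carried out by matching two sorted samples, a device also used by Beigi et al. [7].

**Lemma 4.** (**From a flux to an attack,** proof in Appendix D.) *Let $Z\ge\zeta>0$, $0<\tau<1$ and $2\le p\le\infty$. Suppose that a flux decomposition has $\|R\|_1\le\tau\zeta$, $\mathrm{cost}_p\le c_0$ and $|G_j|\le H$, where $H\ge1$. Then some attack with $\ell_p$ budget*
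$$\frac{400\,c_0}{(\tau\zeta)^2}+\frac1n$$
*satisfies (1). It uses polynomially many operations and estimates of $\Phi$ and $G_j$, each of inverse-polynomial accuracy, in the parameter $nH/(\tau\zeta)$.*

*Proof of Theorems 1 and 2.* For Theorem 1, choose $p'\le p$ with $1/2-1/p'=\beta$, and apply Lemmas 2 and 4 with $p'$. The result follows because $\|\cdot\|_p\le\|\cdot\|_{p'}$ on $\mathbb R^n$, $(\tau\zeta)^{-2}\le K$ and $1/n\le\kappa^\beta$. Theorem 2 follows from Lemmas 3 and 4. ∎

## 6 Conclusion

We have determined the worst-case budget of transferable attacks as a function of the order of interactions. For invariant sources in $\ell_\infty$, it is $\Theta(n^{-1/\max\{k,2\}})$ at order $k$ and $\Theta(1/\log n)$ at unbounded order. Within this budget, one efficient attack fools all targets at the best rate that their clean error overlap can guarantee.

The results concern the dependence on dimension, for product distributions and their Lipschitz images. The constant in Theorem 1 is exponential in $k\Lambda^2/(\tau\zeta)^2$, so the theorem gives no numerical guarantee at present image sizes. We also make no claim about the signed sum of pairwise interactions penalized in [1], or about the twelve heuristics studied there.

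## A Proof that almost every interaction contains a thin pixel

Null sets are ignored in this appendix. A variance is half the mean squared distance between two independent copies, and $\varphi$ is 1-Lipschitz. Hence
$$E_j(D_j\Phi)^2\le E_j|D_jF|^2 . \tag{3}$$
Since $F$ has order at most $k$, we have $\|D_jF\|_2^2\le k\,\mathrm{Sh}_j(F)$. It follows that
$$\sum_j\|D_j\Phi\|_2^2\le k\Lambda^2\le K,\qquad \mathbb EQ_j\le K\kappa,\qquad \sum_j\mathbb EV_j\le K+1. \tag{4}$$

Let $\pi$ be the measure on pairs $(S,x)$, $S\in\mathcal S$, given by $\Phi_S(x)^2\mu(dx)$. Its total mass is at most one. We must bound the $\pi$-mass of the pairs for which $S$ has no thin pixel at $x$.

A *pattern* is a pair $\alpha=(T,U)$ with $U\subseteq T\subseteq\Omega$. It lies *in $S$* if $T\subseteq S$. At most $3^K$ patterns lie in any $S\in\mathcal S$. Unions and intersections of patterns are taken componentwise. Define
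$$w(T,U)=\sum_{S'\in\mathcal S,\ S'\supseteq T}P_U(\Phi_{S'}^2).$$
This is a function of $x_U$. For $j\notin U$, define the analogous quantity for the features:
$$y(j,U)=\frac{\mathbf 1\{U=\emptyset\}}n+\sum_{S'\supseteq U\cup\{j\}}P_U|F_{S'}|^2 .$$
It vanishes when $|U|\ge k$, and
$$\sum_{j,U}\mathbb E\,y(j,U)\le1+k2^{k-1}\Lambda^2\le4^K. \tag{5}$$

### A.1 Comparing the source with its features

Fix $j\in S\in\mathcal S$, and put $y^*=\max_{U\subseteq S\setminus\{j\}}y(j,U)$. Then $y^*\ge1/n$. We claim that
$$P_SV_j\le32^Ky^*. \tag{6}$$

Let $U\subseteq S\setminus\{j\}$. Group the terms of $D_jF=\sum_{S'\ni j}F_{S'}$ according to $U'=S'\cap U$. Two sets in one group differ outside $U$, so their terms are orthogonal conditionally on $x_U$. By (3) and Cauchy–Schwarz over the groups,
$$P_U(D_j\Phi)^2\le P_U|D_jF|^2\le2^{|U|}\sum_{U'\subseteq U}y(j,U')\le4^Ky^*.$$

The functions $\Phi_{S'}$ with $S'\supseteq U\cup\{j\}$ are also orthogonal conditionally on $x_U$. Their sum is $\prod_{i\in U}(\mathrm{Id}-E_i)D_j\Phi$. Expanding this product and using Cauchy–Schwarz and Jensen's inequality gives
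$$w(U\cup\{j\},U)\le2^{|U|}\sum_{U'\subseteq U}P_{U'}(D_j\Phi)^2\le16^Ky^*.$$

Finally, $P_SE_j(\Phi_{S'}^2)=P_U(\Phi_{S'}^2)$ for $U=(S\cap S')\setminus\{j\}$. Therefore
$$P_SV_j\le\frac1n+\sum_{U\subseteq S\setminus\{j\}}w(U\cup\{j\},U)\le(1+2^{K-1}16^K)\,y^*,$$
which proves (6).

### A.2 Four properties of a typical pair

We show that all pairs $(S,x)$, outside a set of $\pi$-mass at most $4^{-K}$, have the four properties below. All functions are evaluated at $x$.

**(a) For all patterns $\alpha,\alpha'$ in $S$, we have $w(\alpha)w(\alpha')\le M\,w(\alpha\cup\alpha')\,w(\alpha\cap\alpha')$.**

Fix $\alpha=(T,U)$ and $\alpha'=(T',U')$, with intersection $(T_0,U_0)$. The event $\mathcal V$ that the inequality fails depends only on $x_{U\cup U'}$. Hence the $\pi$-mass of the pairs with $S\supseteq T\cup T'$ and $x\in\mathcal V$ is
$$\mathbb E[w(\alpha\cup\alpha')\mathbf 1_{\mathcal V}]\le\frac1M\,\mathbb E\,\frac{w(T,U)\,w(T',U')}{w(T_0,U_0)}=\frac1M\,\mathbb E\,\frac{w(T,U_0)\,w(T',U_0)}{w(T_0,U_0)}.$$
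The equality holds because $x_{U\setminus U_0}$ and $x_{U'\setminus U_0}$ are independent. Where the denominator vanishes, so does $w(T,U)$, since $P_{U_0}w(T,U)\le w(T_0,U_0)$. The inequality does not fail there, and we read the ratio as zero.

For fixed $(T_0,U_0)$, counting the patterns in each $S'$ gives
$$\sum_{(T,U):\ T\supseteq T_0,\ U\supseteq U_0}w(T,U_0)\le3^Kw(T_0,U_0).$$
Also $\sum_{(T_0,U_0)}\mathbb Ew(T_0,U_0)\le3^K$. Thus (a) fails on a set of mass at most $27^K/M$.

**(b) For all $j\in S$, we have $V_j\le MQ_j$, and $w(T,U)\le MQ_j$ for every pattern with $j\in T$.**

Put $Y_j=V_j+\sum_{(T,U):\,j\in T}w(T,U)$. By (4), the mass on which (b) fails is at most
$$\sum_j\mathbb E\big[Q_j\mathbf 1\{Q_j<Y_j/M\}\big]\le\frac{K+1+K3^K}M\le\frac{9^K}M .$$

**(c) For all $j\in S$, we have $V_j\le M\,P_SV_j$.**

The weight $\Phi_S^2$ depends only on $x_S$. Markov's inequality conditionally on $x_S$ shows that (c) fails on a set of mass at most $K/M$.

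**(d) For all $j\in S$ and $U\subseteq S\setminus\{j\}$, we have $y(j,U)\le M\,w(U\cup\{j\},U)$.**

For fixed $(j,U)$, failure depends only on $x_U$. Its mass is the integral of $w(U\cup\{j\},U)$ over the failure event, which is at most $\mathbb Ey(j,U)/M$. By (5), the total is at most $4^K/M$.

The four masses add up to at most $41^K/M\le4^{-K}$.

### A.3 Finding the thin pixel

Fix a pair $(S,x)$ with properties (a)–(d). For each $j\in S$, choose $U_j\subseteq S\setminus\{j\}$ to maximize $y(j,U)$. The maximum is positive, so $|U_j|\le k-1$. Put $\alpha_j=(U_j\cup\{j\},U_j)$. By (c), (6) and (d),
$$V_j\le M^3w(\alpha_j). \tag{7}$$

Suppose that no pixel of $S$ is thin. Choose $j\in S$ with the largest $Q_j$, and call this value $Q$. It is positive by (b). Put
$$z=\epsilon_0Q^{-\beta}/M^5 .$$
By (b), $\epsilon_0Q^{1-\beta}<V_j\le MQ$, so $z<1$. By (7), $w(\alpha_j)\ge Qz$.

Start from $\alpha=\alpha_j$ and repeat the following step. If $\alpha=(T,U)$ has $U\ne\emptyset$, choose $i\in U$ and replace $\alpha$ by $\alpha\cap\alpha_i$. The new first component still contains $i$, and the new second component is a subset of $U\setminus\{i\}$. By (a), (b) and (7), and because $i$ is not thin,
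$$w(\alpha\cap\alpha_i)\ge\frac{w(\alpha)\,w(\alpha_i)}{M^2Q_i}\ge w(\alpha)\,\frac{V_i}{M^5Q_i}\ge w(\alpha)\,\frac{\epsilon_0Q_i^{-\beta}}{M^5}\ge z\,w(\alpha).$$

After at most $k-1$ steps we reach a pattern $(T,\emptyset)$ with $T\neq\emptyset$. For any $i\in T$, (4) gives
$$Qz^k\le w(T,\emptyset)\le\mathbb EQ_i\le K\kappa .$$
Since $0\le k\beta\le1$ and $z<1$, we conclude that
$$(K\kappa)^\beta\ge Q^\beta z^{k\beta}\ge Q^\beta z=M\kappa^\beta .$$
This contradicts $M>K^\beta$, and Lemma 1 is proved. ∎

## B Proof that thin pixels give a cheap flux

Put $\eta=\tau\zeta/4$. Then $K\ge k\Lambda^2/\eta^2$, and in particular $K^{-1/2}\le\eta$. The remainder $R$ will consist of four terms, each of $L^2$ norm at most $\eta$. The first is $R_1=\sum_{|S|>K}\Phi_S$. By (4), $\|R_1\|_2^2\le K^{-1}\sum_j\|D_j\Phi\|_2^2\le\eta^2$.

We use Bonami's lemma [30, Chapter 9]: a multilinear polynomial $\Gamma$ of degree at most $K$ in independent uniform signs satisfies $\|\Gamma\|_4\le3^{K/2}\|\Gamma\|_2$.

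### B.1 Banzhaf operators

Let $B$ be a uniformly random subset of $\Omega$, and let $\chi_S(B)=(-1)^{|S\setminus B|}$. Define the self-adjoint operator
$$J_S=\prod_{i\in S}D_i\prod_{i\notin S}\big(E_i+\tfrac12D_i\big),\qquad\text{so that}\qquad J_Sf=\sum_{S'\supseteq S}2^{-|S'\setminus S|}f_{S'} .$$
The value $J_Sf(x)$ is the Banzhaf interaction of $S$ in the game $B\mapsto P_Bf(x)$. Clearly $J_S\Phi_S=\Phi_S$. Since $P_B=\prod_i(E_i+\mathbf 1\{i\in B\}D_i)$, averaging one coordinate at a time gives
$$J_S=\mathbb E_B\big[2^{|S|-1}\chi_{S\setminus\{j\}}(B)\,D_jP_{B\cup\{j\}}\big]\qquad\text{for every }j\in S. \tag{8}$$

For arbitrary square-integrable functions $r_S(x)$ and $r_j(B,x)$, we have
$$\Big\|\sum_{S\in\mathcal S}J_Sr_S\Big\|_2^2\le(4/3)^K\sum_{S\in\mathcal S}\|r_S\|_2^2, \tag{9}$$
$$\Big\|\sum_j\mathbb E_B\,D_jP_{B\cup\{j\}}\,r_j(B,\cdot)\Big\|_2^2\le\sum_j\mathbb E_B\|r_j(B,\cdot)\|_2^2 . \tag{10}$$
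To prove these, pair with a test function $f$ and apply Cauchy–Schwarz, using respectively
$$\sum_{S\in\mathcal S}\|J_Sf\|_2^2\le(4/3)^K\sum_{S'}\|f_{S'}\|_2^2\sum_{S\subseteq S'}(3/4)^{|S|}(1/4)^{|S'\setminus S|}=(4/3)^K\|f\|_2^2,$$
$$\sum_j\mathbb E_B\|D_jP_{B\cup\{j\}}f\|_2^2=\sum_S|S|\,2^{1-|S|}\|f_S\|_2^2\le\|f\|_2^2 .$$

### B.2 Assigning interactions to pixels

Put
$$q_j=(V_j/\epsilon_0)^{1/(1-\beta)},\qquad \theta_j=\min\big\{1,\sqrt{Q_j/q_j}\big\}.$$
The function $q_j$ does not depend on $x_j$, and $\theta_j=1$ when $j$ is thin. For $j\in S$, put
$$\lambda_{j,S}=\theta_j\prod_{i\in S,\ i<j}(1-\theta_i),\qquad \lambda_{0,S}=\prod_{i\in S}(1-\theta_i).$$
Then $\lambda_{0,S}+\sum_{j\in S}\lambda_{j,S}=1$. By (8),
$$\sum_{S\in\mathcal S}\Phi_S=\sum_{S\in\mathcal S}J_S\Phi_S=R_2+\sum_j\mathbb E_B\,D_jP_{B\cup\{j\}}\Gamma_j(B,\cdot), \tag{11}$$
where
$$R_2=\sum_{S\in\mathcal S}J_S(\lambda_{0,S}\Phi_S),\qquad \Gamma_j(B,x)=\sum_{S\in\mathcal S,\ S\ni j}2^{|S|-1}\chi_{S\setminus\{j\}}(B)\,\lambda_{j,S}(x)\,\Phi_S(x).$$
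The factor $\lambda_{0,S}$ vanishes if $S$ has a thin pixel. Lemma 1 and (9) therefore give $\|R_2\|_2^2\le3^{-K}\le\eta^2$.

For fixed $x$, Bonami's lemma gives
$$(\mathbb E_B\Gamma_j^4)^{1/4}\le s_j:=4^K\theta_j\sqrt{Q_j}.$$
Let $L=16^K$, and let $\bar\Gamma_j$ be $\Gamma_j$ clipped to $[-Ls_j,Ls_j]$. The fourth-moment bound implies $\mathbb E_B(\Gamma_j-\bar\Gamma_j)^2\le s_j^2/L^2$. By (10) and (4), replacing each $\Gamma_j$ by $\bar\Gamma_j$ in (11) produces an error $R_3$ with
$$\|R_3\|_2\le4^K\sqrt K/L\le\eta .$$
Since $\theta_j\sqrt{Q_j}\le Q_j/\sqrt{q_j}$, for every $B$ and on every line in direction $j$ we have
$$E_j|\bar\Gamma_j(B,\cdot)|\le L\,4^K\,V_j/\sqrt{q_j}. \tag{12}$$

### B.3 Localizing the flux

For $0<\ell\le1$ and a function $f$ on $[0,1]$, let $W_\ell f(u)$ be the average over $[u-\ell,u+\ell]$ of the even 2-periodic extension of $f$. This is a symmetric Markov operator, so it preserves integrals. Its kernel is at most $1/\ell$ and vanishes at distances greater than $\ell$. Also $W_1f=\int_0^1f$. We have
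$$\|W_\ell f\|_2\le\ell^{-1/2}\|f\|_1,\qquad \Big\|\,u\mapsto\int_0^u(f-W_\ell f)\,\Big\|_p\le(2\ell)^{1/p}\|f\|_1 . \tag{13}$$
The first bound follows from $\|W_\ell f\|_\infty\le\|f\|_1/\ell$ and $\|W_\ell f\|_1\le\|f\|_1$. For the second, symmetry shows that the primitive equals $\int f\cdot(\mathbf 1_{[0,u]}-W_\ell\mathbf 1_{[0,u]})$. Its absolute value is at most $\int_{|u'-u|\le\ell}|f(u')|\,du'$. This function of $u$ has supremum at most $\|f\|_1$ and integral at most $2\ell\|f\|_1$.

Put $\ell_j=\min\{1,L^4V_j/q_j\}$, which does not depend on $x_j$. Let $W^{(j)}$ apply $W_{\ell_j}$ in the variable $x_j$, and define
$$G_j=\mathbb E_B\,P_{B\cup\{j\}}(\mathrm{Id}-W^{(j)})\,\bar\Gamma_j(B,\cdot).$$
Since $E_jW^{(j)}=E_j$, we have $E_jG_j=0$ and $D_j=(\mathrm{Id}-W^{(j)})+D_jW^{(j)}$. Consequently
$$\Phi-Z=\sum_jG_j+R_1+R_2+R_3+R_4,\qquad R_4=\sum_j\mathbb E_B\,D_jP_{B\cup\{j\}}\big[D_jW^{(j)}\bar\Gamma_j(B,\cdot)\big].$$

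On a line with $\ell_j=1$, the function in brackets is zero. On any other line, (12) and (13) bound its $L^2$ norm by $4^K\sqrt{V_j}/L$. By (10) and (4), $\|R_4\|_2\le4^K\sqrt{K+1}/L\le\eta$. Thus $\|R\|_2\le4\eta=\tau\zeta$.

For the cost, recall that $1-\beta=1/2+1/p$, so $q_j^{1/2+1/p}=V_j/\epsilon_0$. By (12) and (13), on each line the primitive of $(\mathrm{Id}-W^{(j)})\bar\Gamma_j$ has $L^p$ norm at most
$$\Big(\frac{2L^4V_j}{q_j}\Big)^{1/p}\,\frac{L4^KV_j}{\sqrt{q_j}}\le2L^34^K\epsilon_0\,V_j^{1/p}.$$
Taking the primitive in $x_j$ commutes with $\mathbb E_BP_{B\cup\{j\}}$. Jensen's inequality and (4) now give
$$\mathrm{cost}_p\le2L^34^K\epsilon_0\,(K+1)^{1/p}\le e^{CK}\kappa^\beta .$$
This includes $p=\infty$, with $1/p=0$.

### B.4 Evaluating the decomposition

We have $|\Phi_S|\le2^K$, and there are $n^{O(K)}$ sets in $\mathcal S$. Hence $\Gamma_j$, $\bar\Gamma_j$ and $G_j$ are bounded by $n^{O(K)}$.

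Call a function *estimable* if its value at any given argument can be estimated with mean absolute error $\gamma$ in time $n^{O(K)}\gamma^{-O(1)}$. An $n^{O(K)}$-Lipschitz, efficiently computable function of $n^{O(K)}$ estimable values is estimable. By sampling, so is the average of an estimable function bounded by $n^{O(K)}$. We nest these two rules an absolutely bounded number of times, and project each estimate onto the known range of its value.

The functions $P_U\Phi$, $\Phi_S$, $Q_j$ and $V_j$ are estimable in turn. Because $V_j\ge1/n$ and $n^{-1/2}\le\epsilon_0\le e^{O(K)}$, both $q_j$ and $\ell_j$ lie between $n^{-O(K)}$ and $n^{O(K)}$. Moreover, $\sqrt{Q_j}$ is the Euclidean norm of a list of values $\Phi_S$. Thus $\ell_j$, $\theta_j$, $s_j$, $\Gamma_j$ and $\bar\Gamma_j$ are $n^{O(K)}$-Lipschitz functions of the values $\Phi_S(x)$ and $V_i(x)$.

For given $\ell$, the value $W_\ell\bar\Gamma_j$ is an average. It is $n^{O(K)}$-Lipschitz in $\ell\ge n^{-O(K)}$, because $\bar\Gamma_j$ is bounded. One further average gives $G_j$, and Lemma 2 is proved. ∎

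## C Proof that every invariant source has a flux of logarithmic cost

Put $\eta=\tau\zeta/2$ and $m_0=\lceil\log_2n\rceil$. Let $\Pi_j$ average $x_j$ over its dyadic interval of length $2^{-m_0}$. Then $\Phi^0=\Pi_1\cdots\Pi_n\Phi$ is an invariant function of the binary digits $e=(j,m)$, where $j\in\Omega$ and $1\le m\le m_0$.

Let $\partial_e$ be the identity minus the average over digit $e$. Let $N_s$ redraw each digit independently with probability $1-\mathrm e^{-s}$. These operators commute and do not increase the supremum norm. On a Walsh character of degree $d$, the operator $N_s$ has eigenvalue $\mathrm e^{-sd}$ and $\sum_e\partial_e$ has eigenvalue $d$. Since $d\,\mathrm e^{-2sd}\le1/s$,
$$\sum_e\|\partial_eN_sf\|_2^2\le\frac{\|f\|_2^2}s,\qquad \Big\|\sum_eN_s\partial_er_e\Big\|_2^2\le\frac1s\sum_e\|r_e\|_2^2 . \tag{14}$$
The second inequality is the dual of the first. We also use hypercontractivity [30, Chapter 9]: $\|N_sf\|_q\le\|f\|_2$ whenever $2\le q\le1+\mathrm e^{2s}$.

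Put $H_{e,s}=\partial_eN_{2s}\Phi^0$ and $s_1=\log(1/\eta)$. Telescoping over the pixels and differentiating in $s$ give
$$\Phi-Z=\sum_j(\mathrm{Id}-\Pi_j)\Pi_1\cdots\Pi_{j-1}\Phi+3\int_0^{s_1}\sum_eN_s\partial_eH_{e,s}\,ds+(N_{3s_1}\Phi^0-Z).$$
The last term has $L^2$ norm at most $\eta$.

Let $s_0=17/(\eta\log n)$. Put $\bar H_{e,s}=H_{e,s}$ for $s\le s_0$. For $s>s_0$, let $\bar H_{e,s}$ be $H_{e,s}$ clipped to $[-n^{-1/4},n^{-1/4}]$. Define
$$G_j=(\mathrm{Id}-\Pi_j)\Pi_1\cdots\Pi_{j-1}\Phi+3\int_0^{s_1}\sum_{m\le m_0}\partial_{(j,m)}N_s\bar H_{(j,m),s}\,ds .$$

**The remainder.** Write $u_e=\partial_eN_s\Phi^0$, so that $H_{e,s}=N_su_e$. By invariance, $\|u_{(j,m)}\|_2$ does not depend on $j$. Hence (14) gives $\|u_e\|_2^2\le1/(sn)$. Hypercontractivity with $q=2+2s$ yields
$$\sum_e\|H_{e,s}-\bar H_{e,s}\|_2^2\le n^{s/2}\sum_e\|u_e\|_2^{2+2s}\le\frac{n^{s/2}(sn)^{-s}}s\le\frac{2n^{-s/2}}s,$$
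where we used $s^{-s}\le2$. By (14), the total error from clipping has $L^2$ norm at most
$$3\sqrt2\int_{s_0}^\infty\frac{n^{-s/4}}s\,ds\le\frac{12\sqrt2}{s_0\log n}\le\eta .$$
Thus $\|R\|_2\le2\eta=\tau\zeta$.

**The cost.** The function $\partial_{(j,m)}f$ has mean zero on every dyadic interval of length $2^{1-m}$ in the variable $x_j$. Its primitive is therefore at most $2^{-m}\|f\|_\infty$ in absolute value. In the same way, the first term of $G_j$ has primitive at most $2^{-m_0}\le1/n$. Hence $E_jG_j=0$ and
$$\mathrm{cost}_\infty\le\frac1n+3s_0+3s_1n^{-1/4}\le\frac C{\eta\log n}.$$

Finally, $|G_j|\le1+3s_1m_0$. Each $H_{e,s}$ is a difference of two averages of $\Phi$, clipping is 1-Lipschitz, and $G_j$ requires one more level of averaging. Nested sampling gives the stated running time, and Lemma 3 is proved. ∎

## D Proof that a flux gives an attack

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [31]: the empirical distribution function of $m$ independent identically distributed samples differs somewhere from the true one by more than $\xi$ with probability at most $2e^{-2m\xi^2}$.

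Put $\tau'=\tau/10$, and set
$$N=\Big\lceil\max\Big\{\frac{2nH}{\tau'\zeta},\ 3n\log\frac n{\tau'}\Big\}\Big\rceil,\qquad h=\frac{1-\tau'}N,\qquad \xi=\frac{\tau'\zeta}{4nN}.$$
Let $m$ be the least integer with $4Ne^{-2m\xi^2}\le\tau'$. For $0\le t\le N$, define
$$\rho_t=1-th+th\,\Phi/Z,\qquad \rho_{t,j}=\rho_t+nh\,G_j/Z .$$
Then $\tau'\le\rho_t\le1/\zeta$ and $\tau'/2\le\rho_{t,j}\le2/\zeta$. The two densities have the same integral on every line in direction $j$.

**The attack.** Start at $x$. For $t=0,\dots,N-1$, do the following.

1. Choose a uniform pixel $j_t$, and consider the line through the current point in that direction.
2. Draw $m-1$ independent points from the normalized restriction of $\rho_t$ to the line. Let $r$ be the rank of the current point among these points and itself.
3. Draw $m$ independent points from the normalized restriction of $\rho_{t,j_t}$, and move to the one of rank $r$.

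Return the final point if it is within the stated budget, and return $x$ otherwise.

**The output law.** Suppose that the point before step $t$ has density $\rho_t$. Given $j_t$ and the line, $r$ is uniform and independent of the second sample. So the new point has density $\rho_{t,j_t}$ given $j_t$. Averaging over $j_t$ gives the density
$$\rho_t+\frac hZ\sum_jG_j=\rho_{t+1}-\frac hZR .$$
Its total variation distance from $\rho_{t+1}$ is at most $h\tau/2$.

Define an auxiliary process $X_t$, with $X_0=x$, that makes the same steps but is corrected after each one by a maximal coupling. Then $X_t$ has density exactly $\rho_t$ for every $t$. With probability at least $1-\tau/2$, no correction occurs, and the two processes have the same path. The final density $\rho_N$ is within $\tau'$ of $\mu_\Phi$ in total variation.

**The size of one step.** Consider step $t$ of the auxiliary process, before its correction. It moves pixel $j=j_t$ from $u$ to $u'$. Let $\mathsf a$ and $\mathsf b$ be the distribution functions of the two normalized restrictions, and let $\omega\le1/\zeta$ be their common normalizing constant. Then
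$$\mathsf b(u)-\mathsf a(u)=\frac{nh\,v_j(X_t)}{Z\omega}.$$
The current point and the first $m-1$ draws form an independent sample from $\mathsf a$. By the DKW inequality, with probability at least $1-\tau'$, both $\mathsf a(u)$ and $\mathsf b(u')$ are within $\xi$ of $r/m$ at every step. The density of $\mathsf b$ is at least $\tau'/(2\omega)$. On this event, therefore,
$$|u'-u|\le\frac{2\omega}{\tau'}\Big(2\xi+\frac{nh\,|v_j(X_t)|}{Z\omega}\Big)\le\frac1{nN}+a_t,\qquad a_t:=\frac{2n\,|v_{j_t}(X_t)|}{N\tau'\zeta}.$$

**The total displacement.** The terms $1/(nN)$ contribute at most $1/n$ to any $\ell_p$ norm. By the Chernoff bound, with probability at least $1-ne^{-N/(3n)}\ge1-\tau'$, no pixel is chosen more than $2N/n$ times. For $p=\infty$, the terms $a_t$ then contribute at most $4c_0/(\tau'\zeta)$.

For finite $p$, on the same event, Hölder's inequality gives
$$\sum_j\Big(\sum_{t:\,j_t=j}a_t\Big)^p\le(2N/n)^{p-1}\sum_ta_t^p .$$
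The index $j_t$ is independent of $X_t$, and $\rho_t\le1/\zeta$. So the right side has expectation at most $\zeta^{-1}\big(4c_0/(\tau'\zeta)\big)^p$. By Markov's inequality, outside a further event of probability $\tau'$, the terms $a_t$ contribute at most
$$4c_0\,(\tau'\zeta)^{-1-1/p}\le400\,c_0/(\tau\zeta)^2 .$$

Thus the attack returns $X_N$ with probability at least $1-\tau/2-3\tau'$. Its output law is within $\tau/2+4\tau'$ of $\mu_\Phi$.

**Implementation.** Draw each point on a line by rejection from the uniform law, with acceptance probability $\zeta\rho_t/2$ or $\zeta\rho_{t,j}/2$. These probabilities lie in $[\tau'\zeta/4,1]$. There is a polynomial bound $N'$ on the total number of proposals that is exceeded with probability at most $\tau'/2$. If it is exceeded, return $x$.

Replace each acceptance probability by a fresh estimate with mean absolute error at most $\tau'/(2N')$. Such an estimate is obtained from estimates of $\Phi$, $G_j$ and $Z$, the last by sampling. If the exact and approximate runs use the same uniform variable for each acceptance decision, they differ with probability at most $\tau'/2$. The total error is at most $\tau/2+5\tau'=\tau$, and Lemma 4 is proved. ∎

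## E Proof that the budgets and the transfer rate are optimal

### E.1 Proof of Theorem 3

We first construct an invariant network $F$ of order at most $k$, with $\operatorname{Var}F\le1$ and $\mathbb E\min\{1,F_+\}\ge\zeta$, such that every attack with $\ell_p$ budget $cn^{-\beta}$ satisfies
$$\nu(F>0)\le\sqrt e\,a. \tag{15}$$

**The case $\beta=1/2-1/p$.** Let $\mathcal N$ be a centered Gaussian variable of variance $1/12$. Choose $\vartheta$ and $c>0$ with $\mathbb P(\mathcal N>\vartheta)=a$ and $\mathbb P(\mathcal N>\vartheta-c)=3a/2$. Put
$$F(x)=n^{-1/2}\sum_j(x_j-\tfrac12)-\vartheta .$$
By Hölder's inequality, a perturbation of $\ell_p$ norm at most $cn^{-\beta}$ changes $F$ by at most $c$. The central limit theorem gives (15) for large $n$. It also shows that $\mathbb E\min\{1,F_+\}$ tends to a positive constant.

**The case $\beta=1/k$.** Put $b=(a/n)^{1/k}$. With indices modulo $n$, define
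$$\psi_i(x)=\Big(1-\frac1b\max_{0\le r<k}x_{i+r}\Big)_+,\qquad F=\sum_i\psi_i .$$
This is a convolutional ReLU network of order at most $k$. We have $\mathbb E\psi_i^2\le\mathbb E\psi_i=b^k/(k+1)$, and each window meets at most $2k-1$ windows. Hence $\operatorname{Var}F\le2a\le1$.

If $F(x')>0$ and $\|x'-x\|_p\le\epsilon$, then some window of $x$ has all its entries below $b+\epsilon$. For $\epsilon\le b/(2k)$, this has probability at most
$$n(b+\epsilon)^k\le a\Big(1+\frac1{2k}\Big)^k\le\sqrt e\,a .$$
This proves (15) with $c=a^{1/k}/(2k)$.

For $0<b'\le b$, consider the $n$ events
$$\{x_{i-1}\ge b',\ \ x_i<b',\ \dots,\ x_{i+k-1}<b'\}.$$
Two of them are independent if they use disjoint sets of pixels, and are mutually exclusive otherwise. Their probabilities sum to $n(b')^k(1-b')\le1$. Bonferroni's inequality therefore gives
$$\mu(\text{some window has all entries below }b')\ge\tfrac12\,n(b')^k(1-b'). \tag{16}$$
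For $b'=b/2$, this event implies $F\ge1/2$. Thus $\mathbb E\min\{1,F\}\ge a2^{-k-3}$.

**Adding a private weakness.** In both cases, put
$$F_u=F+T_u,\qquad T_u(x)=n\sum_j\big(1-n^4|x_j-u|\big)_+ .$$
The term $T_u$ is nonnegative and invariant, has order one, and has variance at most $2/n$. This proves property 1. It is nonzero with probability at most $2n^{-3}$, which proves property 2.

With probability at least $1-(1-(\log n)/n)^n\ge1-1/n$, some pixel is within $(\log n)/n$ of $u$. Moving that pixel to $u$ makes $T_u\ge n$. Since $F\ge-O(\sqrt n)$, we get $F_u>0$ for large $n$. This proves property 3.

For every fixed $x'$, the set of $u$ with $T_u(x')>0$ has measure at most $2n^{-3}$. By (15), for large $n$,
$$\int_0^1\nu(A_u)\,du\le\sqrt e\,a+2n^{-3}\le2a .$$
This proves property 4.

**Unbounded order.** Use the window network with $k=\lceil\log_2(n/a)\rceil$. Then $1/2\le b\le3/4$. Inequality (16) with $b'=b$ gives $\mu(A_u)\ge a/8$. Inequality (15) holds for the $\ell_\infty$ budget $1/(4k)$, which is at least $c/\log n$. The proofs of properties 2–4 are unchanged. ∎

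### E.2 Proof of Proposition 1

Let $\mathsf u$ be the distribution function of $x_1$ under $\mu_\Phi$. It is continuous, so $\mathsf u(x_1)$ is uniform under $\mu_\Phi$. For $t\in[0,1)$, put
$$A^t=\{x:(\mathsf u(x_1)+t)\bmod1<\rho\}.$$
Then $\mu_\Phi(A^t)=\rho$ for every $t$. By Fubini's theorem, $\int_0^1\nu(A^t)\,dt=\rho$. Hence $\nu(A^t)\le\rho$ for some $t$. ∎

## F Proof that shared interactions give attacking utility

Put $F=t\sum_{1\le|S|\le k}f_S$ and $\Phi=(1+\bar F)/2$, where $\bar F$ is $F$ clipped to $[-1,1]$. The function $F$ is invariant, has mean zero, and satisfies $\mathbb EF^2\le t^2/4$. Thus $\Phi$ is a $(k,1,1/n)$-source.

The inequality $(|u|-1)_+\le u^2/4$ gives $\|2\Phi-(1+F)\|_1\le t^2/16$. Hence $|2Z-1|\le t^2/16$, and in particular $Z\ge1/4$. Since $\|\Phi/Z-2\Phi\|_1=|1-2Z|$, we obtain
$$\|\Phi/Z-(1+F)\|_1\le t^2/8 .$$
Apply Theorem 1 with $p=\infty$, $\zeta=1/4$ and $\tau=t^2/2$. Then $K=O(k/t^4)$, and every $g$ with values in $[0,1]$ satisfies
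$$\big|\mathbb Eg(x')-\mathbb Eg(x)-\langle F,g\rangle\big|\le t^2/2+t^2/8\le t^2 .$$
By orthogonality, $\langle F,g\rangle=t\sum_{1\le|S|\le k}\langle f_S,g_S\rangle$. This proves Corollary 1. ∎

The attack again runs in polynomial time for fixed $k$ and $t$. Indeed, Appendices B.4 and D use only estimates of $\Phi$, and these can be obtained by sampling $f$.

To see that the exponent is optimal, let $F$ now be the window network of Appendix E, and take $f=g=\mathbf 1\{F>0\}$. Then
$$\operatorname{Cov}(f,F)=\big(1-\mu(F>0)\big)\,\mathbb EF\ge\frac{3a}{4(k+1)} .$$
Since $F$ has order at most $k$ and variance at most one, Cauchy–Schwarz shows that $\sum_{1\le|S|\le k}\langle f_S,g_S\rangle$ is bounded below independently of $n$. On the other hand, an attack with $\ell_\infty$ budget $\epsilon=o(n^{-1/k})$ raises $\mathbb Eg$ by at most $n\big((b+\epsilon)^k-b^k\big)=o(1)$.
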